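\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{When a Correct Constraint Hurts: A Sharp Asymptotic Threshold for Cross-Learning with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-learning fits several tasks jointly while keeping their parameters within a given radius of a common centroid. In the Gaussian location model, a constraint that is \emph{correct}, meaning that the true parameters satisfy it, cannot increase the error. This paper determines how far that guarantee extends to out-of-sample prediction in well-specified linear regression with Gaussian inputs in dimension $d$. For one task with $N\ge d+2$ samples and any noise independent of the inputs, we prove that every correct closed convex constraint makes the prediction error stochastically no larger than that of ordinary least squares. For several tasks the guarantee can fail. With Gaussian noise, $N$ samples per task and $d/N\to\delta\in(0,1)$, the worst-case ratio between the risks of cross-learning with a correct radius and of separate least squares converges to an explicit function $\rho(\delta)$. The worst case is over the number of tasks, their parameters, covariances and noise levels. This function equals one exactly when $\delta\le4/5$, that is, with at least $5/4$ samples per parameter, and it diverges as $\delta\to1$. The upper bound is nonasymptotic, covers every correct closed convex constraint, and extends to unequal sample sizes after an explicit reweighting.
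\end{abstract}

\section{Introduction}

Learning from few samples requires information that the samples do not contain. In multi-task learning this information is the similarity between tasks \cite{caruana}, which is commonly expressed by keeping their parameters close \cite{evgeniou}. A wrong assumption of similarity introduces bias and can make joint training worse than separate training. It is natural to expect that a true assumption is harmless.

The \emph{cross-learning} method of Agorio, Cervi\~no, Calvo-Fullana, Ribeiro and Bazerque \cite{source} makes this expectation precise. It imposes similarity as a hard constraint on deterministic parameters, so the assumption is either true or false. Their analysis concerns the estimation of Gaussian means. There the estimator is a Euclidean projection, and the comparison with separate estimation rests on the fact that projections are nonexpansive. They support the extension to models with inputs by experiments.

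Once there are inputs, the projection argument no longer applies. Least squares projects in the metric of the training inputs, whereas prediction error is measured in the metric of the population. The two metrics differ most when data are scarce. For a fixed mismatch of metrics, correct inequality constraints are known to be able to increase the risk \cite{shinozaki,freyberger}. Even without a mismatch, the smaller of two nested correct constraints can have the larger risk \cite{alghattas}. The question here is what happens when the mismatch is produced by sampling.

For a single task with Gaussian inputs, the error of convex estimators is understood in high dimensions through Gaussian comparison inequalities \cite{oymak,thrampoulidis,han} and through integration by parts \cite{belleczhang,bellecshen}. These descriptions hold up to error terms, so they do not give an exact comparison at a fixed sample size. For several tasks, penalized estimators have been compared with separate learning at the level of rates \cite{duan,kim}, and precise asymptotics explain negative transfer for specific sharing schemes under covariate and model shift \cite{yang}. To our knowledge, the worst effect of a correct coupling had not been determined.

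This paper makes three contributions for linear models with Gaussian inputs. First, for one task with $N\ge d+2$, a correct convex constraint improves on least squares in the sense of stochastic order, with no error term and no moment condition on the noise (Theorem~\ref{thm:one}). Second, for any number of tasks with Gaussian noise, we bound the risk under every correct convex constraint (Proposition~\ref{prop:upper}). If $d/N$ stays below a constant smaller than $4/5$, any loss is at most a constant number of degrees of freedom per task. Third, the cross-learning constraint itself attains our bound asymptotically, which gives the sharp threshold $N/d=5/4$ (Theorem~\ref{thm:main}). The extremal example uses $2d$ tasks with unequal noise levels, but two tasks with equal noise already suffer an unbounded loss as $d/N\to1$ (Proposition~\ref{prop:two}).

\section{Multi-Task Learning with Random Inputs}

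Task $t\in\{1,\ldots,T\}$ has $N_t\ge d+2$ samples
\begin{equation}\label{eq:model}
y_{ti}=x_{ti}^\top\theta_t^\star+z_{ti},
\end{equation}
where $x_{ti}\sim\mathcal N(0,\Sigma_t)$ in $\reals^d$ and $z_{ti}\sim\mathcal N(0,\sigma_t^2)$ are all independent, $\Sigma_t\succ0$ and $\sigma_t>0$. The excess squared error of an estimate $\theta_t$ on a fresh sample is $\|\Sigma_t^{1/2}(\theta_t-\theta_t^\star)\|^2$. The \emph{risk} is the expectation of this quantity, averaged over tasks. Separate least squares has risk
\[
\cR_S=\frac1T\sum_{t=1}^T\frac{\sigma_t^2d}{N_t-d-1}.
\]

Given a deterministic closed convex set $K\subset(\reals^d)^T$, consider the joint estimator
\begin{equation}\label{eq:PK}
\argmin_{\{\theta_t\}\in K}\ \sum_{t=1}^T\frac{N_t}{(N_t-d)^2}\sum_{i=1}^{N_t}(y_{ti}-x_{ti}^\top\theta_t)^2,
\tag{$\text{P}_{\text{K}}$}
\end{equation}
and write $\cR_K$ for its risk. We call $K$ \emph{correct} if it contains $\{\theta_t^\star\}$. Cross-learning corresponds to the set
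\begin{equation}\label{eq:PCL}
\big\{\{\theta_t\}:\ \exists\,\theta_g\text{ with }\|\theta_t-\theta_g\|\le\epsilon\text{ for all }t\big\},
\tag{$\text{P}_{\text{CL}}$}
\end{equation}
and we write $\cR_{CL}$ for its risk. With equal sample sizes the weights play no role, and this is the estimator of \cite{source} with squared loss. With unequal sizes, our weights replace the weights $1/N_t$ used there.

All proofs use the whitened errors $u_t=\Sigma_t^{1/2}(\theta_t-\theta_t^\star)$. In these variables the residual sum of squares of task $t$ is $\|z_t-X_tu_t\|^2$, where $X_t$ has independent standard Gaussian entries. A correct constraint becomes a closed convex set containing the origin. When discussing one task we drop its index and write
\[
A=X^\top X,\qquad b=A^{-1}X^\top z,\qquad m=N-d.
\]

\subsection{The Cost of Displacing a Task}

The following example explains both the weights and the danger of coupling.

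\begin{example}\label{ex:push}
Regress column $j$ of $X$ on the other columns. Let $\zeta$ be the residual sum of squares, and let $\beta\in\reals^d$ contain the coefficients, with $\beta_j=0$. Then $\zeta\sim\chi^2_{m+1}$ is independent of $\beta$, and $\E\|\beta\|^2=(d-1)/m$. If we force $u_j=v$, the least squares solution becomes
\[
u=b+(v-b_j)(e_j-\beta),
\]
and the training loss rises by $\zeta(v-b_j)^2$. Thus a unit displacement of one coordinate costs about $m$ in training loss, but moves the whole estimate by a squared distance of about $N/m$. The exchange rate is $N/m^2$.
\end{example}

When $N$ is close to $d$, a task can therefore be moved far at little training cost. A joint constraint may exploit this to relieve another task that is fitting noise.

\section{Performance Analysis}

We begin with one task, where no such exchange is possible.

\begin{theorem}\label{thm:one}
Let $T=1$ and $N\ge d+2$, with independent inputs $\mathcal N(0,\Sigma)$, $\Sigma\succ0$. Let the noise be any random vector independent of the inputs. If $K$ is closed, convex and correct, then the constrained and ordinary least squares estimators $\theta^\dag$ and $\hat\theta$ satisfy, for every $s\ge0$,
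\[
\mathbb P\big(\|\Sigma^{1/2}(\theta^\dag-\theta^\star)\|>s\big)\le\mathbb P\big(\|\Sigma^{1/2}(\hat\theta-\theta^\star)\|>s\big).
\]
\end{theorem}

\begin{proof}
Whiten and condition on $z$. It suffices to compare the expectations of $G(\|u\|^2)$ for nondecreasing $C^1$ functions $G$ whose derivative has compact support in $(0,\infty)$.

Smooth convex bodies are dense in the Hausdorff metric \cite{schneider}. We can thus approximate the intersections of $K$ with large balls from outside. By Lemma~\ref{lem:sets} in the Appendix, we may assume that $K\ni0$ is a convex body with $C^2$ boundary.

The function $\psi(u)=\dist(u,K)^3$ is then convex and $C^2$, and it has two properties:
\begin{equation}\label{eq:twoprops}
u^\top\nabla\psi(u)\ge0,\qquad \nabla^2\psi(u)\nabla\psi(u)\parallel\nabla\psi(u).
\end{equation}
The first holds because $\psi$ is minimized at $0$. The second follows by differentiating $\|\nabla\dist\|^2=1$ outside $K$.

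For $\mu\ge0$, let $u_\mu$ minimize $\frac12\|z-Xu\|^2+\mu\psi(u)$. This path starts at $b$ and tends to the constrained solution as $\mu\to\infty$. Fix $\mu>0$ and put
\[
\nu(u)=\mu\nabla\psi(u),\quad H(u)=\mu\nabla^2\psi(u),\quad g(u)=G'(\|u\|^2).
\]
Implicit differentiation gives
\begin{equation}\label{eq:path}
\frac{d}{d\mu}\E\,G(\|u_\mu\|^2)=-\frac2\mu\E\big[g\,u^\top(A+H)^{-1}\nu\big],
\end{equation}
with the integrand evaluated at $u=u_\mu$. The integrand is bounded by a constant times $\|A^{-1}\|$, which is integrable since $N\ge d+2$.

The integrand need not have a sign. To find the sign of its expectation we change variables as in the Kac--Rice formula \cite{azais}. Define
\[
\xi(u)=X^\top(z-Xu),\qquad\Phi(u)=\nu(u)-\xi(u).
\]
The map $\Phi$ is a $C^1$ diffeomorphism of $\reals^d$, with Jacobian matrix $A+H(u)$ and unique zero $u_\mu$. Let $\chi_k$ be a continuous probability density supported in the ball of radius $1/k$ about $0$. For fixed $u$, the factor $\chi_k(\Phi(u))$ depends on $X$ only through $\xi(u)$. Lemma~\ref{lem:adj} and Fubini's theorem give
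\begin{multline*}
\E\int\chi_k(\Phi)\,g\,u^\top\adj(A+H)\,\xi\,du\\
=\E\int\chi_k(\Phi)\,g\,u^\top B(H)\,\xi\,du,
\end{multline*}
where $B(H)$ is the deterministic matrix defined in that lemma. Substitute $y=\Phi(u)$ in both integrals and let $k\to\infty$. We obtain
\begin{equation}\label{eq:kr}
\E\big[g\,u^\top(A+H)^{-1}\nu\big]=\E\Big[g\,\frac{u^\top B(H)\,\nu}{\det(A+H)}\Big],
\end{equation}
again at $u=u_\mu$. Dominated convergence applies because $u$, $\xi$ and $B(H)$ are bounded on the supports, and both $\|A^{-1}\|$ and $1/\det A$ are integrable.

By \eqref{eq:twoprops}, $\nu$ is zero or an eigenvector of $H$. Lemma~\ref{lem:adj} then shows that $B(H)\nu$ is a nonnegative multiple of $\nu$. Since $u^\top\nu\ge0$, the right side of \eqref{eq:kr} is nonnegative. Hence \eqref{eq:path} is nonpositive along the whole path.
\end{proof}

With several tasks the stacked design is block diagonal, and the rotational symmetry used above is lost. The possible damage is described by
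\[
h(\delta,\kappa)=\frac{(1-\kappa)\big(\delta(1+\kappa-\kappa^2)-1\big)}{(1-\delta)(1-\delta\kappa^2)}
\]
and
\begin{equation}\label{eq:rho}
\rho(\delta)=1+\max_{0\le\kappa\le1}h(\delta,\kappa).
\end{equation}
Here $\kappa$ will be the fraction of its degrees of freedom that a task retains. The function $\rho$ is continuous on $(0,1)$. It is nondecreasing, because $h$ increases with $\delta$ wherever it is positive. Since $1+\kappa-\kappa^2$ has maximum $5/4$, we have $\rho(\delta)=1$ exactly when $\delta\le4/5$. Expanding gives the equivalent form
\begin{equation}\label{eq:alt}
1+h(\delta,\kappa)=\frac{\kappa^2(1-\delta)^2+\kappa(1-\kappa)(1-\delta\kappa)}{(1-\delta)(1-\delta\kappa^2)}.
\end{equation}

For the solution $\{u_t\}$ of \eqref{eq:PK}, define
\[
D_t=d-\sigma_t^{-2}\,\E[z_t^\top X_tu_t].
\]
This is the number of degrees of freedom, in the sense of \cite{efron}, that the constraint removes from task $t$.

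\begin{proposition}\label{prop:upper}
Fix $\delta_0\in(0,1)$. There are constants $N_0$ and $C$, depending only on $\delta_0$, such that the following holds in model \eqref{eq:model} whenever $N_t\ge\max\{N_0,d/\delta_0\}$ for all $t$. For every $T$ and every correct closed convex $K$, we have $0\le D_t\le d$ and
\begin{equation}\label{eq:upA}
\cR_K\le\big(\rho(\delta_0)+C/\sqrt d\,\big)\cR_S.
\end{equation}
If $\delta_0<4/5$, then with $c=(1-5\delta_0/4)/2$ we also have
\begin{equation}\label{eq:upB}
\cR_K\le\cR_S-\frac1T\sum_{t=1}^T\frac{\sigma_t^2}{N_t}\,(cD_t-C).
\end{equation}
\end{proposition}

\begin{proof}
Let $m_t=N_t-d$ and $p_t=u_t^\top X_t^\top(z_t-X_tu_t)$. The origin is feasible, so first-order optimality gives
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\frac{N_t}{m_t^2}\,p_t\ge0.
\end{equation}
Comparison with the origin also shows that $\|u_t\|^2$ and $p_t$ are integrable.

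Fix $t$, condition on the data of the other tasks, and minimize over their variables. Then $u_t$ minimizes $\frac12\|z_t-X_tu\|^2+\psi_t(u)$, where $\psi_t$ is closed, proper, convex and independent of $(X_t,z_t)$. This penalty need not be minimized at the origin, so $p_t$ can be negative. Lemma~\ref{lem:task} applies to every such penalty.

Average that lemma over the conditioning, divide by $m_t$, sum over $t$, and use \eqref{eq:budget}. With $m_*=\min_tm_t$, its first bound gives
\[
\Big(1-\frac C{m_*}\Big)\sum_t\E\|u_t\|^2\le\sum_t\frac{\sigma_t^2}{m_t}\big(\rho(\delta_0)d+C\sqrt d\,\big).
\]
Its second bound gives the same inequality with $d+C-cD_t$ in the parentheses on the right.

Take $N_0$ large enough that $C/m_*\le1/2$. Since $m_*\ge(1-\delta_0)d$, dividing by $1-C/m_*$ adds at most a constant times $\sum_t\sigma_t^2/m_t$ to either right side. Both claims follow after enlarging $C$.
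\end{proof}

In particular, when $\delta_0<4/5$, joint estimation is strictly better as soon as the constraint removes more than $C/c$ degrees of freedom from each task. This number does not depend on $d$, $T$ or the covariances.

We next show that cross-learning attains \eqref{eq:upA} in the limit. For $u\in\reals^d$, write $u_\perp$ for its first $d-1$ coordinates.

\begin{proposition}\label{prop:lower}
Let $N,d\to\infty$ with $d/N\to\delta\in(0,1)$, and fix $\kappa\in(0,1)$. There are instances of \eqref{eq:model} with $T=2d$, $N_t=N$, diagonal covariances and a correct radius such that
\[
\liminf\ \cR_{CL}/\cR_S\ge1+h(\delta,\kappa).
\]
\end{proposition}

\begin{proof}
Let $x$ and $\alpha$ be as in Lemma~\ref{lem:ridge}, and set $\omega^2=x/(1-\delta)$. First fix $N$ and $d$. For a large parameter $s$, take $\epsilon=s$ and the following tasks.
\begin{itemize}
\item Task $0$ has $\theta^\star=(s-s^{-2})e_d$, covariance $\diag(1,\ldots,1,s^6)$ and noise level $1$.
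\item Task $1$ has $\theta^\star=-(s-s^{-2})e_d$, covariance $\diag(s^{-2},\ldots,s^{-2},s^6)$ and noise level $1/s$.
\item For each $j<d$ and each sign, task $(j,\pm)$ has $\theta^\star=\pm se_j$, covariance $\omega^2I$ and noise level $1/s$.
\end{itemize}
The constraint is correct, with centroid $0$. We claim that, as $s\to\infty$, the whitened feasible sets converge in the sense of Lemma~\ref{lem:sets} to the set
\begin{equation}\label{eq:limitset}
u_{1,\perp}=0,\qquad\pm\big(u_{(j,\pm),j}-\omega u_{0,j}\big)\le0\quad(j<d).
\end{equation}

Consider a bounded sequence of feasible points, with centroids $\theta_g$. The last coordinates of tasks $0$ and $1$ force $\theta_{g,d}=O(s^{-2})$. Those coordinates then lie at distance $s-O(s^{-2})$ from $\theta_{g,d}$, so
\[
\|u_{0,\perp}-\theta_{g,\perp}\|^2+\|su_{1,\perp}-\theta_{g,\perp}\|^2=O(1/s).
\]
Coordinate $j$ of task $(j,\pm)$ gives $\pm(u_{(j,\pm),j}/\omega-\theta_{g,j})\le0$. Every limit point therefore satisfies \eqref{eq:limitset}. Conversely, take a point of \eqref{eq:limitset} at which the inequalities are strict. Replace $u_{1,\perp}$ by $u_{0,\perp}/s$ and choose $\theta_g=(u_{0,\perp},0)$. The resulting point is feasible for large $s$, which proves the claim.

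By Lemma~\ref{lem:sets} and Fatou's lemma, it suffices to bound from below the risk of the limit problem, in which only task $0$ is noisy. Minimizing over the other tasks by Example~\ref{ex:push}, we find that $u_0$ minimizes $\|z-Xu\|^2+J(u)$, where
\[
J(u)=\omega^2\sum_{j<d}\big[\zeta_{j,+}(u_j)_-^2+\zeta_{j,-}(u_j)_+^2\big]
\]
and the $\zeta_{j,\pm}$ are independent $\chi^2_{m+1}$ variables. For each $j$, one of the two tasks $(j,\pm)$ is displaced and has error $\omega u_{0,j}(e_j-\beta_{j,\pm})$. The vectors $\beta_{j,\pm}$ are independent of $u_0$. The total expected error is thus at least
\[
\Big(1+\omega^2\frac{N-1}{m}\Big)\E\|u_{0,\perp}\|^2.
\]

Now let $N,d\to\infty$. Chi-square concentration gives $\max_{j,\pm}|\omega^2\zeta_{j,\pm}/N-x|\to0$ in probability. Lemma~\ref{lem:ridge} then gives $\|u_{0,\perp}\|^2\to\alpha$ in probability. The total error of separate estimation tends to $\delta/(1-\delta)$. Choosing $s$ large enough for each $(N,d)$, the limit inferior of the ratio is at least
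\[
\frac{1-\delta}{\delta}\,\alpha\Big(1+\frac{x}{(1-\delta)^2}\Big),
\]
which equals \eqref{eq:alt}.
\end{proof}

The two propositions together give the main result.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model} with $N_t=N$, let $\mathcal W(N,d)$ be the supremum of $\cR_{CL}/\cR_S$ over the number of tasks, the covariances, the noise levels, the true parameters and all correct radii. If $N,d\to\infty$ with $d/N\to\delta\in(0,1)$, then
\[
\mathcal W(N,d)\to\rho(\delta).
\]
The limit is the same if all correct closed convex constraints are allowed. It equals $1$ if and only if $\delta\le4/5$, and $(1-\delta)\rho(\delta)\to3-2\sqrt2$ as $\delta\to1$.
\end{theorem}

\begin{proof}
For the upper limit, apply \eqref{eq:upA} with $\delta_0>\delta$ and let $\delta_0\downarrow\delta$. For the lower limit, take the supremum over $\kappa$ in Proposition~\ref{prop:lower}. The threshold was identified after \eqref{eq:rho}. Finally, \eqref{eq:alt} shows that $(1-\delta)(1+h)$ converges uniformly to $\kappa(1-\kappa)/(1+\kappa)$ as $\delta\to1$. This function has maximum $3-2\sqrt2$.
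\end{proof}

For example, $\rho(0.9)\approx1.83$. With ten samples for every nine parameters, a true statement about the tasks can raise the prediction risk by more than eighty percent.

\section{Two Tasks and Other Forms of Coupling}

Many tasks and unequal noise levels were used to reach the exact constant. Neither is needed for an unbounded loss.

\begin{proposition}\label{prop:two}
Let $N,d\to\infty$ with $d/N\to\delta\in(0,1)$. There are instances of \eqref{eq:model} with two tasks, $N$ samples and unit noise for each, diagonal covariances and a correct radius such that
\[
\liminf\ \frac{\cR_{CL}}{\cR_S}\ge\frac12+\frac1{24(1-\delta)}.
\]
\end{proposition}

\begin{proof}
Take $\kappa=1/2$ in Lemma~\ref{lem:ridge}, so that $x=1-\delta/2$ and $\alpha=\delta/(4-\delta)$. Define $k>0$ by $k^2=2(1-\delta)\alpha/x$. Let $\epsilon=1/2$, $\theta_0^\star-\theta_1^\star=e_d$, and
\begin{align*}
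\Sigma_0&=\diag(s^2,\ldots,s^2,s^6),\\
\Sigma_1&=\diag(s^6,\ldots,s^6,4s^4/k^2).
\end{align*}
The constraint reads $s^2(\|\theta_0-\theta_1\|^2-1)\le0$. As $s\to\infty$, its left side converges locally uniformly to $\|u_{0,\perp}\|^2-ku_{1,d}$. As before, Lemma~\ref{lem:sets} and Fatou's lemma reduce the claim to the limit constraint.

Let $b,\beta,\zeta$ refer to task $1$ and coordinate $d$. By Example~\ref{ex:push}, task $0$ is fitted with the penalty $J(u)=\zeta(\|u_\perp\|^2/k-b_d)_+^2$, and
\[
u_1=b+\big(\|u_{0,\perp}\|^2/k-b_d\big)_+(e_d-\beta).
\]
In probability, $\zeta/N\to1-\delta$, $\|b\|^2\to\delta/(1-\delta)$ and $\|e_d-\beta\|^2\to1/(1-\delta)$. Also $b_d$ and $b^\top(e_d-\beta)$ tend to zero, since $b\sim\mathcal N(0,A^{-1})$ given the inputs.

The choice of $k$ makes Lemma~\ref{lem:ridge} applicable, so $\|u_{0,\perp}\|^2\to\alpha$. Consequently
\[
\|u_1\|^2\to\frac\delta{1-\delta}+\frac{\alpha x}{2(1-\delta)^2}.
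\]
Divide by the limiting total separate error $2\delta/(1-\delta)$. The ratio is at least $\frac12+\frac{2-\delta}{8(4-\delta)(1-\delta)}$, and $(2-\delta)/(4-\delta)\ge1/3$.
\end{proof}

Proposition~\ref{prop:upper} also covers correct constraints on the outputs of linear models, of the form
\[
\E_x|x^\top(\theta_t-\theta_g)|\le\epsilon,
\]
with $x$ drawn from the input law of task $t$. By conditioning, this expectation may be replaced by an average over inputs independent of the training data, on the event that the resulting constraint is correct. The version in \cite{source} that reuses the training inputs is not covered.

Theorem~\ref{thm:one} offers a safe alternative below the threshold. Suppose that a centroid and a radius are computed from data independent of a target task and are then frozen. Conditionally on the ball containing the target parameter, the constrained fit of that task has stochastically no larger error than its separate fit. This holds for every $N\ge d+2$.

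\section{Conclusions}

In linear regression with Gaussian inputs, a correct convex constraint never harms a single task with $N\ge d+2$ samples. With several tasks and Gaussian noise, it can transfer error to tasks that are cheap to displace. The worst-case ratio to the separate risk converges to $\rho(\delta)$, and it exceeds one exactly when there are asymptotically fewer than $5/4$ samples per parameter.

We have not shown that the constant $C$ in \eqref{eq:upB} can be removed, so exact finite-sample dominance for all correct multi-task constraints remains open. The results also do not address non-Gaussian inputs, the selection of the radius from the training data, or the comparison with consensus estimation.

\appendix

\subsection{Auxiliary Proof for Theorem \ref{thm:one}}

\begin{lemma}\label{lem:adj}
Fix $z\in\reals^N$, $u\ne0$ and $H\succeq0$, and put $\xi=X^\top(z-Xu)$. Let $B(H)=\E\adj(Z^\top Z+H)$, where $Z$ is an $(N-1)\times d$ standard Gaussian matrix. Then
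\[
\E\big[u^\top\adj(A+H)\,\xi\,\big|\,Xu,\xi\big]=u^\top B(H)\,\xi.
\]
Moreover, $B(H)\succeq0$, and every eigenvector of $H$ is an eigenvector of $B(H)$.
\end{lemma}

\begin{proof}
Rotation invariance gives $B(OHO^\top)=OB(H)O^\top$ for orthogonal $O$. Taking $O$ to be the reflection along an eigenvector of $H$ proves the eigenvector claim. Adjugates of positive semidefinite matrices are positive semidefinite, so $B(H)\succeq0$.

We may now assume $u\parallel e_1$. Condition on the first column of $X$, which determines $r=z-Xu$. Almost surely $r\ne0$. In an orthonormal basis of $\reals^N$ ending with $r/\|r\|$, the last row of $X$ is $\xi^\top/\|r\|$. Call the remaining block $Y$, so that
\[
A=Y^\top Y+\xi\xi^\top/\|r\|^2.
\]
Given also $\xi$, the column $Y_1$ is fixed and $Y_2,\ldots,Y_d$ are independent standard Gaussian vectors.

By Cramer's rule, $e_1^\top\adj(A+H)\xi$ is the determinant of $A+H$ with its first column replaced by $\xi$. Column operations remove the term $\xi\xi^\top/\|r\|^2$. In the resulting matrix, $Y_1$ occurs only in the first row, through the terms $Y_1^\top Y_j$ with $j\ge2$.

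Split the determinant by linearity in that row. The part containing $Y_1$ changes sign when $Y_2,\ldots,Y_d$ all change sign, so its expectation is zero. The conditional expectation therefore does not depend on $Y_1$. Replacing $Y_1$ by an independent standard Gaussian vector proves the identity.
\end{proof}

\subsection{Auxiliary Proof for Proposition \ref{prop:upper}}

Derivative formulas and approximate identities like those below appear in \cite{belleczhang,bellecshen}. We derive them with errors that are uniform over all convex penalties, and then combine them into the inequality we need.

\begin{lemma}\label{lem:task}
Fix $\delta_0\in(0,1)$. There are $N_0$ and $C$, depending only on $\delta_0$, such that the following holds for $N\ge N_0$ and $\delta=d/N\le\delta_0$. Let $z\sim\mathcal N(0,\sigma^2I)$ be independent of $X$, let $\psi$ be closed, proper and convex, and let $u$ minimize $\frac12\|z-Xu\|^2+\psi(u)$. Define
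\begin{align*}
\bar a&=\E\|u\|^2,&\bar p&=\E\,u^\top X^\top(z-Xu),\\
\bar q&=d-\sigma^{-2}\E\,z^\top Xu,&\Gamma&=m\bar a+\tfrac Nm\bar p-\sigma^2d.
\end{align*}
Then $0\le\bar q\le d$ and
\[
\Gamma\le\sigma^2\big((\rho(\delta)-1)d+C\sqrt d\,\big)+C(\sigma^2+\bar a).
\]
If $\delta_0<4/5$, then also $\Gamma\le-c\sigma^2\bar q+C(\sigma^2+\bar a)$, where $c=(1-5\delta_0/4)/2$.
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Bars denote expectations, and all constants depend only on $\delta_0$. Put $V=1+\bar a$, $r=z-Xu$ and $\nu=X^\top r\in\partial\psi(u)$.

\emph{Step 1: Moments and smoothing.} For $m\ge4$ and $s\ge1$, \cite[Prop.~10.4]{halko} states that
\begin{equation}\label{eq:smin}
\mathbb P\Big(\|A^{-1}\|^{1/2}\ge\frac{e\sqrt N}{m+1}\,s\Big)\le s^{-(m+1)}.
\end{equation}
Together with the usual Gaussian norm bounds, this shows that
\[
Y=1+\|X\|^2/N+N\|A^{-1}\|+\|z\|^2/N
\]
has bounded moments up to any fixed order once $N_0$ is large. We write $U\lesssim U'$ when $|U|\le CY^kU'$ for an absolute constant $k$.

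Let $v$ minimize $\frac N2\|v\|^2+\psi(v)$, and put $L=1+\|v\|$. Monotonicity of $\partial\psi$ gives $(u-v)^\top(\nu+Nv)\ge0$. Rearranging this in two ways yields
\begin{align*}
\|u-v\|&\le\|A^{-1}\|\,\|X^\top z+(NI-A)v\|,\\
\|u-v\|&\le\|u+\nu/N\|.
\end{align*}
The first bound gives $\|u\|\lesssim L$. The second gives $L\le CY(1+\|u\|)$, and taking expectations gives $L^2\le CV$. Thus
\begin{equation}\label{eq:sizes}
\|u\|^2\lesssim V,\qquad\|r\|^2\lesssim NV,\qquad\|\nu\|^2\lesssim N^2V.
\end{equation}

We may assume that $\psi$ is smooth. Indeed, replace it by mollified Moreau envelopes. Strong convexity makes both $u$ and $v$ converge, and $\|u\|\lesssim L$ gives dominated convergence of $\bar a,\bar p,\bar q$.

\emph{Step 2: Exact identities.} Let $M=(A+\nabla^2\psi(u))^{-1}$ and $P=I-AM$. Then $0\prec M\preceq A^{-1}$. Define
\begin{gather*}
\gamma=\tr M,\qquad q=\tr P\in[0,d],\qquad f=m+q,\\
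a=\|u\|^2,\qquad R=\|r\|^2,\qquad p=u^\top\nu=z^\top r-R.
\end{gather*}
Differentiating $\nu=\nabla\psi(u)$ in a direction $(\dot X,\dot z)$ gives
\begin{equation}\label{eq:diff}
\dot u=M\Delta,\qquad\dot\nu=P\Delta,\qquad\dot r=\dot z-\dot Xu-X\dot u,
\end{equation}
where $\Delta=\dot X^\top r+X^\top(\dot z-\dot Xu)$.

Almost every coordinate line avoids the rank-deficient matrices. By Step 1, Gaussian integration by parts and the Gaussian Poincar\'e inequality therefore apply to the functions of $(X,z,u)$ used below. Integration by parts in $z$ gives $\E q=\bar q$, so $\bar q\in[0,d]$, and
\begin{equation}\label{eq:id0}
\E\,z^\top r=\bar f=\bar p+\bar R.
\end{equation}
Next integrate by parts in $X_{ij}$ against $z_iu_j$, $r_iu_j$ and $r_i\nu_j$, and sum over $i,j$. By \eqref{eq:diff},
\begin{align*}
N-\bar f&=\E[\gamma\,z^\top r-u^\top MX^\top z],\\
\bar p&=\E[\gamma R-fa-2u^\top M\nu],\\
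\E\|\nu\|^2&=\E[qR-fp-u^\top P\nu-\nu^\top M\nu].
\end{align*}

\emph{Step 3: Factoring the expectations.} Put $\eta=\sqrt{1+\bar q}$. By \eqref{eq:sizes} and \eqref{eq:diff}, the derivatives of $u$ and $r$ with respect to $(X,z)$ have operator norms $\lesssim\sqrt{V/N}$ and $\lesssim\sqrt V$. The Poincar\'e inequality gives the standard deviation bounds
\[
\sd(a)\le\frac{CV}{\sqrt N},\qquad\sd(R),\ \sd(z^\top r),\ \sd(p)\le C\sqrt N\,V.
\]
Since $0\le q\le d$, we also have $\sd(q)\le\sqrt{d\bar q}\le\sqrt N\eta$.

To treat $\gamma$, write $\gamma=\tr A^{-1}-\tau$, where $0\le\tau\le\|A^{-1}\|q$. The Poincar\'e inequality bounds the variance of $\tr A^{-1}$ by $4\E\tr A^{-3}\le C/N^2$. By \eqref{eq:smin}, $\|A^{-1}\|\le C/N$ outside an exponentially unlikely event, and $\tau\le Y$ always. Hence $\E\tau^2\le C\eta^2/N$ and $\sd(\gamma)\le C\eta/\sqrt N$.

Now factor the products in Step 2, bounding covariances by Cauchy--Schwarz. Bound the remaining bilinear terms using \eqref{eq:sizes}, $\|M\|\lesssim1/N$ and $\|P\|\lesssim1$. This gives
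\begin{align}
\bar\gamma\bar f&=N-\bar f+O(\eta V),\label{eq:m1}\\
\bar p+\bar f\bar a&=\bar\gamma\bar R+O(\eta V),\label{eq:m2}\\
\E\|\nu\|^2&=\bar q\bar R-\bar f\bar p+O(N\eta V).\label{eq:m3}
\end{align}
Combining \eqref{eq:id0}, \eqref{eq:m1} and \eqref{eq:m2},
\begin{equation}\label{eq:star}
\bar f\bar a+(1+\bar\gamma)\bar p=d-\bar q+O(\eta V).
\end{equation}

\emph{Step 4: The case $\bar p\le0$.} We have
\[
1+\bar\gamma\le1+\E\tr A^{-1}\le N/m+C/N,
\]
and $|\bar p|\le CNV$. Thus $(1+\bar\gamma)\bar p\ge(N/m)\bar p-CV$. Equation \eqref{eq:star} gives
\[
\Gamma\le-\bar qV+C\eta V\le-\bar q/2+C'V,
\]
which implies both conclusions.

\emph{Step 5: The case $\bar p>0$.} Now \eqref{eq:star} gives $m\bar a\le d+C\sqrt N\,V$, so $V\le C$ for large $N_0$. By \eqref{eq:id0}, both $\bar p$ and $\bar R$ lie in $[0,N]$. Put $\kappa=1-\bar q/d$, so that $N-\bar f=\kappa d$. Equations \eqref{eq:m1}, \eqref{eq:star} and \eqref{eq:id0} yield
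\begin{equation}\label{eq:gR}
\bar\gamma=\frac{\kappa d}{\bar f}+O\Big(\frac\eta N\Big),\qquad\bar R=\frac{\bar f^{\,2}V}N+O(\eta).
\end{equation}
Substituting $\bar p=\bar f-\bar R$ into the definition of $\Gamma$,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\bar q}m\big[N-(2m+\bar q)V\big]+O(\eta).
\end{equation}

It remains to bound $V$ from below. Let $w=\nu+\bar fu$. By \eqref{eq:m2}, \eqref{eq:m3} and \eqref{eq:gR},
\[
\E\,u^\top w=\frac{\kappa d\bar R}{\bar f}+O(\eta),\qquad\E\|w\|^2=d\bar R+O(N\eta).
\]
Therefore
\[
0\le\E\|u-\kappa w/\bar f\,\|^2=\bar a-\delta\kappa^2V+O(\eta/N),
\]
that is, $V\ge(1-\delta\kappa^2)^{-1}-C\eta/N$. Insert this in \eqref{eq:Gamma}, using $2m+\bar q=N(2-\delta-\delta\kappa)$, to obtain
\[
\Gamma\le d\,h(\delta,\kappa)+C\eta.
\]
The first conclusion follows because $\eta\le\sqrt{2d}$. If $\delta_0<4/5$, then $d\,h(\delta,\kappa)\le-2c\bar q$. The second conclusion follows from $C\eta\le c\bar q+C'$.
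\end{proof}

\subsection{Two Limit Arguments}

\begin{lemma}\label{lem:sets}
Let $K_s$ and $K$ be closed convex sets containing $0$. Suppose that every limit point of a sequence $u^s\in K_s$, $s\to\infty$, lies in $K$, and that a dense subset of $K$ consists of limits of such sequences. If each $X_t$ has full column rank and $z_t^s\to z_t$, then the minimizer of $\sum_t\|z_t^s-X_tu_t\|^2$ over $K_s$ converges to the minimizer of $\sum_t\|z_t-X_tu_t\|^2$ over $K$.
\end{lemma}

\begin{proof}
Comparison with $0$ shows that the minimizers are bounded. Every limit point lies in $K$ and is at least as good as each point of the dense subset. It is therefore the unique minimizer over $K$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $N,d\to\infty$ with $d/N\to\delta\in(0,1)$, let $z\sim\mathcal N(0,I)$, and fix $\kappa\in(0,1)$. Set
\[
x=\frac{(1-\kappa)(1-\delta\kappa)}\kappa,\qquad\alpha=\frac{\delta\kappa^2}{1-\delta\kappa^2},
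\]
and $\tilde u=(A+NxI)^{-1}X^\top z$. Then $\|\tilde u\|^2\to\alpha$ and $\tilde u_d\to0$ in probability. If $J$ is a random convex $C^1$ function with $\|\nabla J(\tilde u)/(2N)-x\tilde u\|\to0$ in probability, then the minimizer $u$ of $\|z-Xu\|^2+J(u)$ satisfies $\|u-\tilde u\|\to0$ in probability.
\end{lemma}

\begin{proof}
By the Marchenko--Pastur theorem \cite{mp}, $\tr(A+NxI)^{-1}$ converges to the positive solution $\gamma(x)$ of
\[
\delta/\gamma=x+1/(1+\gamma),
\]
and $\tr A(A+NxI)^{-2}$ converges to the derivative of $x\gamma(x)$. In our parametrization,
\[
\gamma=\frac{\delta\kappa}{1-\delta\kappa},\qquad x\gamma=\delta(1-\kappa),\qquad\frac{dx}{d\kappa}=\delta-\kappa^{-2}.
\]
The derivative is thus $\alpha$. Given $X$, the vector $\tilde u$ is centered Gaussian with covariance $A(A+NxI)^{-2}$, whose norm is at most $1/(4Nx)$. This proves the first two claims.

Strong convexity gives
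\[
\|u-\tilde u\|\le N\|A^{-1}\|\,\|\nabla J(\tilde u)/(2N)-x\tilde u\|,
\]
and \eqref{eq:smin} completes the proof.
\end{proof}

\begin{thebibliography}{19}
\bibitem{caruana} R. Caruana, ``Multitask learning,'' \emph{Machine Learning}, vol. 28, 1997.
\bibitem{evgeniou} T. Evgeniou and M. Pontil, ``Regularized multi-task learning,'' in \emph{Proc. ACM SIGKDD}, 2004.
\bibitem{source} L. Agorio, J. Cervi\~no, M. Calvo-Fullana, A. Ribeiro, and J. A. Bazerque, ``Cross-learning from scarce data via multi-task constrained optimization,'' arXiv:2511.13680, 2025.
\bibitem{shinozaki} N. Shinozaki and Y.-T. Chang, ``A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means,'' \emph{Statistics \& Decisions}, vol. 17, 1999.
\bibitem{freyberger} J. Freyberger and J. Kappenberg, ``Minimax choice of projection geometry under linear inequality constraints,'' arXiv:2609.32725, 2026.
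\bibitem{alghattas} O. Al-Ghattas, ``Risk reversal for least squares estimators under nested convex constraints,'' arXiv:2601.16041, 2026.
\bibitem{oymak} S. Oymak, C. Thrampoulidis, and B. Hassibi, ``The squared-error of generalized LASSO: A precise analysis,'' in \emph{Proc. Allerton Conf.}, 2013.
\bibitem{thrampoulidis} C. Thrampoulidis, E. Abbasi, and B. Hassibi, ``Precise error analysis of regularized M-estimators in high dimensions,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{han} Q. Han, ``Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions,'' \emph{Ann. Statist.}, vol. 51, 2023.
\bibitem{belleczhang} P. C. Bellec and C.-H. Zhang, ``Debiasing convex regularized estimators and interval estimation in linear models,'' \emph{Ann. Statist.}, vol. 51, 2023.
\bibitem{bellecshen} P. C. Bellec and Y. Shen, ``Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning,'' in \emph{Proc. COLT}, 2022.
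\bibitem{duan} Y. Duan and K. Wang, ``Adaptive and robust multi-task learning,'' \emph{Ann. Statist.}, vol. 51, 2023.
\bibitem{kim} S.-J. Kim, ``Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety,'' arXiv:2605.17126, 2026.
\bibitem{yang} F. Yang, H. R. Zhang, S. Wu, C. R\'e, and W. J. Su, ``Precise high-dimensional asymptotics for quantifying heterogeneous transfers,'' arXiv:2010.11750.
\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge Univ. Press, 2014.
\bibitem{azais} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{efron} B. Efron, ``The estimation of prediction error: Covariance penalties and cross-validation,'' \emph{J. Amer. Statist. Assoc.}, vol. 99, 2004.
\bibitem{halko} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol. 53, 2011.
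\bibitem{mp} V. A. Marchenko and L. A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Math. USSR-Sbornik}, vol. 1, 1967.
\end{thebibliography}

\end{document}
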